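\documentclass[11pt]{article}
\usepackage{fullpage,booktabs,mathtools,amssymb,amsthm}
\usepackage[algo2e,ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbF}{\mathbb{F}}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{openquestion}{Open Question}

\begin{document}

\title{A Short Proof of the Sample-Adaptivity Tradeoff\\ in Multi-Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the sample-adaptivity tradeoff of Haghtalab, Montasser and Qiao for learning a class of VC dimension $d$ on $k$ distributions. In the realizable setting, $r$ rounds of sampling cost roughly $dk^{\Theta(1/r)}/\eps$ samples. We prove the upper bound by comparing one weight with the total weight, and the lower bound by replacing one distribution with noise. In the agnostic setting, $\widetilde O((d+k)/\eps^2)$ samples and $\widetilde O(\sqrt k)$ rounds suffice. The known proof rests on a difficult lemma about the trajectory of the Hedge algorithm. Our weights never decrease, so no such lemma is needed, and a single inequality controls both samples and rounds. All three bounds come out slightly stronger than the originals.
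\end{abstract}

\section{Introduction}

A learner that must serve many populations can save data by first finding out which of them are hard and then sampling more from those. Each such decision, however, has to wait for the previous batch of data. In multi-distribution learning (MDL)~\cite{BHPQ17,HJZ22}, where one predictor must be accurate on each of $k$ distributions, Haghtalab, Montasser and Qiao~\cite{HMQ25} quantified this tradeoff between samples and rounds. Their main result consists of three bounds: nearly matching upper and lower bounds for the realizable case, and an $\widetilde O(\sqrt k)$-round algorithm with near-optimal sample complexity for the agnostic case (their Theorems~1 and~2 and Proposition~1).

The proofs take considerable work. The realizable upper bound goes through the margin analysis of AdaBoost. The lower bound plants a single-distribution problem among $k-1$ simulated ones, amplifies the success probability, and then runs an induction over rounds. The agnostic bound adds a potential argument to the analysis of Zhang, Zhan, Chen, Du and Lee~\cite{ZZCDL24}, whose core is an intricate estimate on the path of the Hedge algorithm. This leads us to ask:
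\begin{quote}\centering
\emph{how much of this machinery does the tradeoff require?}
\end{quote}

\paragraph{Our Contributions and Results}
We prove all three bounds at full strength (Table~\ref{table:results}). The only outside results we use are Chernoff--Hoeffding bounds, Sauer's lemma, and the sample complexity of ordinary PAC learning.

For the realizable upper bound, we keep the known boosting scheme and shorten its analysis to the observation that the total weight at most doubles in a round.

For the lower bound, we keep the type of hard instance used in~\cite{HMQ25} but argue differently. A three-line comparison with a noise source replaces the planting reduction, its auxiliary oracle, the amplification and validation steps, and the induction.

For the agnostic bound, we give a new algorithm whose weights only increase. Its final weights therefore account for all the training data it ever draws. This removes the Hedge trajectory lemma, the analysis of Hedge under noisy rewards, and the case analysis of lazy updates. It also yields a short proof of the $\widetilde O((d+k)/\eps^2)$ sample bound of~\cite{ZZCDL24} for classification.

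\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & \cite{HMQ25} & This paper\\
\midrule
Realizable, $r$ rounds & $O\big(\frac{\log k}{\eps}(k^{2/r}d+k\log\frac k\delta)\big)$ & $O\big(\frac{\log k}{\eps}(k^{1/\lceil r/2\rceil}d+k\log\frac k\delta)\big)$\\
Realizable, $r$ rounds & $\Omega\big(\frac{dk^{1/r}}{\eps r\log^2k}\big)$ if $d=\Omega(k\log k)$ & $\Omega\big(\frac{dk^{1/r}}{\eps r}\big)$ if $d\ge200r$\\
Agnostic, $\widetilde O(\frac{d+k}{\eps^2})$ samples & $\widetilde O(\sqrt k)$ rounds & $\lceil2\sqrt k\rceil$ rounds\\
\bottomrule
\end{tabular}
\caption{The three bounds. The first two rows count samples. The notation $\widetilde O(\cdot)$ hides factors polylogarithmic in $d$, $k$, $1/\eps$ and $1/\delta$.}
\label{table:results}
\end{table}

\subsection{Related Work}

\paragraph{Multi-Distribution Learning}
Blum, Haghtalab, Procaccia and Qiao~\cite{BHPQ17} first studied the realizable problem. Chen, Zhang and Zhou~\cite{CZZ18} and Nguyen and Zakynthinou~\cite{NZ18} gave the learn, test and reweight scheme that both~\cite{HMQ25} and we use. Haghtalab, Jordan and Zhao~\cite{HJZ22} solved the agnostic problem for finite classes, and~\cite{ZZCDL24,Pen24} treated VC classes. Hanashiro, Shetty and Jaillet~\cite{HSJ26} recently studied bounded label noise. We know of no proof of the tradeoff other than that of~\cite{HMQ25}. That paper also introduces and bounds an abstract model, Optimization via On-Demand Sampling, which we do not need and do not revisit.

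\paragraph{Origins of the Techniques}
Comparing one weight with the total is the classical analysis of iterative reweighting, as in Clarkson~\cite{Cla95}. Assadi, Karpov and Zhang~\cite{AKZ19} used a large multiplier there to save rounds. Our last step for the majority vote is the Markov argument of~\cite{HMQ25}. Parities on random subspaces, geometric difficulty levels and dilution also come from~\cite{HMQ25}. Changing measure at the first batch that crosses a grid is familiar from batched bandits~\cite{GHRZ19}.

In the agnostic case, Peng~\cite{Pen24} filtered hypotheses and truncated losses from below near $\OPT$, within a recursive algorithm. Reusing samples through a bound that is uniform over sample sizes is due to~\cite{ZZCDL24}. A quadratic condition underlies the $\sqrt k$ in~\cite{HMQ25}, and we use ours to bound the largest update as in the electrical flow method~\cite{CKMST11}. Reusing a holdout set by counting transcripts is from~\cite{DFH15,BH15}.

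\section{Preliminaries}

\paragraph{Multi-Distribution Learning (MDL)}
Throughout, $\calH\subseteq\{0,1\}^{\calX}$ has VC dimension $d$ and satisfies the usual measurability conditions, and $D_1,\dots,D_k$ are unknown distributions on $\calX\times\{0,1\}$, with $k\ge2$. We write $\err(h,D)=\Pr_{(x,y)\sim D}[h(x)\ne y]$, and $\err(h,S)$ for the empirical error on a sample $S$. As in~\cite{HMQ25}, a predictor may be randomized, in which case the error is averaged over its coins. A learner is \emph{$(\eps,\delta)$-PAC} if, with probability at least $1-\delta$, its output $\hat h$ satisfies
\[
\max_{i\in[k]}\err(\hat h,D_i)\le\OPT+\eps,\qquad\text{where }\OPT\coloneqq\min_{h\in\calH}\max_{i\in[k]}\err(h,D_i).
\]
An instance is \emph{realizable} if $\OPT=0$.

We view each $D_i$ as an infinite \emph{stream} of independent examples. In each \emph{round}, the learner decides how many further examples to read from every stream, and then reads them. Its \emph{sample complexity} is the total number it reads.

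\paragraph{Standard Tools}
We use the following facts.
\begin{enumerate}
\item[(F1)] (Chernoff--Hoeffding.) Let $\hat p$ be the mean of $n$ independent Bernoulli$(p)$ variables. Then $\Pr[|\hat p-p|>\gamma]\le2e^{-2n\gamma^2}$. If $p\ge\tau$, then $\Pr[\hat p\le\tau/2]\le e^{-n\tau/8}$. If $p\le\tau/4$, then $\Pr[\hat p>\tau/2]\le e^{-n\tau/12}$.
\item[(F2)] (Sauer~\cite{Sau72}.) The class $\calH$ labels any $n$ points in at most $(n+1)^d$ ways.
\item[(F3)] (Hanneke~\cite{Han16}.) There is a learner that, given $O((d+\log(1/\delta))/\eps)$ examples from a single realizable distribution, returns a classifier of error at most $\eps$ with probability at least $1-\delta$.
\end{enumerate}
Empirical risk minimization could replace (F3) at the cost of a logarithmic factor.

\section{Sample-Adaptivity Tradeoff for Realizable MDL}

\subsection{Overview of Upper Bound}

\begin{thm}[Informal version of Theorem~\ref{thm:upper}]
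Algorithm~\ref{alg:realizable} solves realizable MDL in $r$ rounds with $\widetilde O((k^{1/\lceil r/2\rceil}d+k)/\eps)$ samples.
\end{thm}

The exponent is at most $2/r$. For $r=3$ it is $1/2$, a case that~\cite{HMQ25} handle with a separate boosting algorithm.

\begin{algorithm2e}[ht]
\caption{Realizable MDL in $r$ rounds}
\label{alg:realizable}
\DontPrintSemicolon
Set $s=\lceil r/2\rceil$, $T=2s-1$, $\beta=8k^{1/s}$, $\tau=\eps/(2\log_2\beta)$, and $w_1=\dots=w_k=1$.\;
\For{$t=1,\dots,T$}{
Use (F3) to learn $h_t$ on the mixture $\sum_iw_iD_i/\sum_iw_i$, with error $\tau/(4\beta)$ and failure probability $\delta/(2T)$.\;
For each $i$, test $h_t$ on $\lceil(12/\tau)\ln(2kT/\delta)\rceil$ fresh examples from $D_i$. If the empirical error exceeds $\tau/2$, say that $i$ \emph{rejects} $h_t$ and set $w_i\gets\beta w_i$.\;
}
\Return the majority vote of $h_1,\dots,h_T$.
\end{algorithm2e}

\paragraph{Technical Overview}
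The distributions that reject $h_t$ carry at most a $1/\beta$ fraction of the weight, so the total weight at most doubles. A distribution that rejects $b$ times has weight $\beta^b$, and hence $\beta^b\le2^Tk$. Every distribution therefore accepts a clear majority of the predictors. Appendix~\ref{app:upper} has the proof.

\subsection{Overview of Lower Bound}

\begin{thm}[Informal version of Theorem~\ref{thm:lower}]
Realizable MDL in $r$ rounds requires $\Omega(dk^{1/r}/(\eps r))$ samples.
\end{thm}

Each distribution is uniform on the span of $t$ random labeled vectors over $\bbF_2$, where the difficulty $t$ is hidden. With probability at least $1/4$, its first $t$ examples are pure noise. Let $m=\Theta(d/r)$. We draw $t$ so that $\Pr[t\ge u]\approx m/(ku)$ on a geometric grid of values $u$ from $m/k$ up to $m$, with ratio $k^{1/r}$.

Now replace one stream by noise. The learner must usually read $m$ examples from it, since the difficulty could be $m$. To get there in $r$ rounds, it must at some point jump from below a grid value $u$ to at least $k^{1/r}u$. On the real stream it makes the same jump with probability $\Omega(m/(ku))$. Each of the $k$ streams thus costs $\Omega(mk^{1/r}/k)$ in expectation. Appendix~\ref{app:lower} has the proof.

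\section{Sample-Adaptivity Tradeoff for Agnostic MDL}

\begin{thm}[Informal version of Theorem~\ref{thm:agnostic}]
Algorithm~\ref{alg:agnostic} solves agnostic MDL in $\lceil2\sqrt k\rceil$ rounds with $\widetilde O((d+k)/\eps^2)$ samples.
\end{thm}

\paragraph{Additional Notations}
Write $u_+=\max\{u,0\}$, and set
\[
T=\lceil2\sqrt k\rceil,\qquad L=\lceil\log_2(4k)\rceil,\qquad\gamma=\eps/(4L).
\]
Let $n_0$ be the least positive integer such that
\begin{equation}\label{eq:B}
B\coloneqq\gamma^2kn_0\ \ge\ 4(d+k)\ln(16kn_0+1)+4\ln(2/\delta).
\end{equation}

\begin{algorithm2e}[ht]
\caption{Agnostic MDL with increasing weights}
\label{alg:agnostic}
\DontPrintSemicolon
Set $w_i=1$ and $S_i=\emptyset$ for each $i$. As part of the first round, draw a holdout set $V_i$ of $\lceil\gamma^{-2}\ln(4k(T+1)^{L+1}/\delta)\rceil$ examples from each $D_i$.\;
\For{$t=1,\dots,T$}{
For each $i$, add examples from $D_i$ to $S_i$ until it has size $n_i=n_02^{\lceil\log_2w_i\rceil}$.\label{line:sample}\;
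Choose $(h_t,v_t)\in\calH\times\mathbb R$ with $v_t$ as small as possible, subject to $\sum_in_i\big(\err(h_t,S_i)-v_t\big)_+^2\le B$.\label{line:fit}\;
For each $i$, set $x_{t,i}=\big(\err(h_t,V_i)-v_t\big)_+$ and $w_i\gets w_i\cdot2^{x_{t,i}/(3\gamma T)}$.\;
}
\Return the randomized predictor that uses a uniformly random one of $h_1,\dots,h_T$.
\end{algorithm2e}

The minimum in Line~\ref{line:fit} exists because there are finitely many vectors of empirical errors. Ties are broken by a fixed rule that looks only at $S_1,\dots,S_k$.

\paragraph{Technical Overview}
The number $v_t$ is a lower estimate of $\OPT$, and $x_{t,i}$ is the amount by which $h_t$ exceeds it on the $i$-th distribution. Unlike Hedge on the errors themselves, the algorithm gives no credit for doing better than $v_t$. With $W=\sum_iw_i$, uniform convergence gives
\[
\sum_iw_ix_{t,i}^2\le(3\gamma)^2W.
\]
While $W=O(k)$, this inequality says that each $x_{t,i}$ is $O(\gamma\sqrt k)$, so $T\approx\sqrt k$ keeps every update small. It also says that the weighted average of the $x_{t,i}$ is at most $3\gamma$, so $W$ grows by a factor of at most $1+1/T$ per round. Thus $W$ stays below $4k$. This bounds the sample size, which is $O(n_0W)$. It also bounds the average excess error on $D_i$, which is $3\gamma\log_2w_i$. Appendix~\ref{app:agnostic} has the proof.

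\section{Discussion}

Like the statements we reprove, our theorems concern samples and rounds only. The agnostic algorithm of~\cite{HMQ25} accesses $\calH$ through weighted empirical risk minimization, whereas Line~\ref{line:fit} of Algorithm~\ref{alg:agnostic} solves a different empirical problem. Their question of whether polylogarithmically many rounds suffice in the agnostic case is not settled here. In the realizable case, a gap remains in the exponent.

\begin{openquestion}
For fixed $r\ge2$, where between $1/r$ and $1/\lceil r/2\rceil$ does the optimal exponent of $k$ lie?
\end{openquestion}

\appendix

\section{Upper Bound for Realizable MDL}\label{app:upper}

\begin{thm}\label{thm:upper}
For $1\le r\le\log_2k$, Algorithm~\ref{alg:realizable} is $(\eps,\delta)$-PAC on realizable instances, uses at most $r$ rounds, and has sample complexity
\[
O\left(\frac{\log k}{\eps}\Big(k^{1/\lceil r/2\rceil}d+k\log\frac k\delta\Big)\right).
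\]
\end{thm}

\begin{proof}
By (F1), (F3) and a union bound, with probability at least $1-\delta$ every $h_t$ meets its error target on the mixture, and for all $i$ and $t$,
\[
i\text{ rejects }h_t\implies\err(h_t,D_i)>\tau/4,\qquad i\text{ accepts }h_t\implies\err(h_t,D_i)\le\tau.
\]
Assume this event. The mixture error of $h_t$ is at most $\tau/(4\beta)$, so the indices that reject it hold at most a $1/\beta$ fraction of the weight. The total weight therefore at most doubles in each iteration. If $i$ rejects $b$ of the predictors, then
\[
\beta^b\le2^Tk\le4^sk=\beta^s/2^s,\qquad\text{so}\qquad s-b\ge s/\log_2\beta.
\]
Wherever the majority errs, at least $s$ predictors err, and at least $s-b$ of those were accepted by $i$. On an example from $D_i$, the expected number of accepted predictors that err is at most $T\tau$. By Markov's inequality, the majority has error at most $T\tau/(s-b)\le2\tau\log_2\beta=\eps$ on $D_i$.

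The training and test examples of an iteration can be requested together, so there are $T\le r$ rounds. Since $\beta\le8k$, each round uses $O((\beta d+k\log(k/\delta))/\tau)$ examples. Finally, $T/\tau\le4(3s+\log_2k)/\eps=O((\log k)/\eps)$.
\end{proof}

\section{Lower Bound for Realizable MDL}\label{app:lower}

\begin{thm}\label{thm:lower}
Let $r\ge1$, $d\ge200r$ and $\eps\le0.01$. Let $\calH$ be the class of linear functions $\bbF_2^d\to\bbF_2$, which has VC dimension $d$. Suppose that on every realizable instance, an $r$-round learner $\calA$ is $(\eps,0.01)$-PAC and reads at most $M$ examples in expectation. Then $M=\Omega(dk^{1/r}/(\eps r))$.
\end{thm}

\paragraph{The Random Instance}
We identify labeled examples with vectors in $\bbF_2^{d+1}$. A stream of \emph{difficulty} $t\ge0$ is $Az_1,Az_2,\dots$, where the matrix $A\in\bbF_2^{(d+1)\times t}$ and the vectors $z_1,z_2,\ldots\in\bbF_2^t$ are uniform and independent. Given $A$, this is an i.i.d.\ stream from the uniform distribution on the column span of $A$. Put
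\[
m=\Big\lfloor\frac d{200r}\Big\rfloor,\qquad\alpha=k^{1/r},\qquad m_j=\frac{m\alpha^j}k\quad(0\le j\le r).
\]
Draw independent levels $J_1,\dots,J_k\in\{0,\dots,r-1\}$ with $\Pr[J_i\ge j]=\alpha^{-j}$ for $0\le j<r$. Generate the $k$ streams independently, giving stream $i$ difficulty $\lfloor m_{J_i}\rfloor$. Each stream has expected difficulty at most $\sum_{j<r}\alpha^{-j}m_j=rm/k$.

Let $P$ be the joint law of the streams and the learner's coins. For a fixed index $i$, we consider two variants that differ from $P$ only in stream $i$. Under $P_t$, that stream has difficulty $t$. Under $Q$, it is \emph{noise}: a sequence of independent uniform vectors in $\bbF_2^{d+1}$.

\begin{lem}\label{lem:noise}
If an event $E$ is determined by the first $t$ entries of stream $i$, the other streams and the coins, then $P_t[E]\ge Q[E]/4$.
\end{lem}

\begin{proof}
The vectors $z_1,\dots,z_t$ form a basis of $\bbF_2^t$ with probability $\prod_{j=1}^t(1-2^{-j})\ge\frac12\big(1-\sum_{j\ge2}2^{-j}\big)=\frac14$. Given any such basis, $Az_1,\dots,Az_t$ are independent and uniform, exactly as under $Q$.
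\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first pass to constant error and a fixed budget. Let $p=100\eps$. Define a learner $\calB$ that runs $\calA$ and answers each request by a real example with probability $p$, and by the zero vector otherwise. It tosses these coins before sampling in each round, so it also uses $r$ rounds. The zero vector is consistent with every linear function. Hence, on a realizable instance, $\calB$ reads at most $pM$ examples in expectation, and with probability at least $0.99$ it has error at most $\eps/p=0.01$ on every distribution.

Let $\calB$ stop and output the zero function if it is about to exceed $100pM$ examples, or if its data fit no linear function. By Markov's inequality, $\calB$ is $(0.01,0.02)$-PAC on realizable instances. It reads at most $100pM$ examples from any streams whatsoever.

Fix $i$, and let $N_j$ be the number of examples that $\calB$ reads from stream $i$ in rounds $1,\dots,j$.

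\medskip\noindent\textbf{The learner reads many examples of noise.}
Under $P_m$, the total difficulty has mean at most $m+rm\le d/100$, so it exceeds $d/2$ with probability at most $0.02$. At most $d/2$ uniform vectors in $\bbF_2^d$ are linearly dependent with probability at most $2^{-d/2}\le0.01$. So, with probability at least $0.97$, the columns of all $k$ matrices are linearly independent even without their labels. In that case some linear function labels all the columns correctly, and the instance is realizable.

Let $F$ be the event that $N_r<m$ and the output of $\calB$ mislabels the $m$-th example of stream $i$. When $N_r<m$, that example is unread and serves as a fresh test point. Under $Q$, its label is an independent fair coin, so $Q[F]=Q[N_r<m]/2$. Under $P_m$, the guarantee of $\calB$ gives $P_m[F]\le0.03+0.02+0.01$. Lemma~\ref{lem:noise} applies to $F$ with $t=m$, and so
\begin{equation}\label{eq:many}
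Q[N_r<m]=2Q[F]\le8P_m[F]\le0.48.
\end{equation}

\medskip\noindent\textbf{Getting there in $r$ rounds is expensive.}
For $j\in[r]$, let $E_j$ be the event that $j$ is the first round with $N_j\ge m_j$. These events are disjoint. Since $m_r=m$, inequality~\eqref{eq:many} gives $\sum_jQ[E_j]\ge1/2$.

The learner chooses $N_j$ before it sees the examples of round $j$, and on $E_j$ it has read fewer than $m_{j-1}$ examples from stream $i$ at that time. Thus $E_j$ depends on stream $i$ only through its first $\lfloor m_{j-1}\rfloor$ entries. Lemma~\ref{lem:noise} applies whenever $J_i\ge j-1$, which gives $P[E_j]\ge\alpha^{1-j}Q[E_j]/4$. Therefore
\[
\Ex_P[N_r]\ \ge\ \sum_{j=1}^rm_jP[E_j]\ \ge\ \frac{m\alpha}{4k}\sum_{j=1}^rQ[E_j]\ \ge\ \frac{m\alpha}{8k}.
\]
The law $P$ does not depend on $i$, so we may sum over all $k$ streams to get $100pM\ge m\alpha/8$. The theorem follows from $p=100\eps$ and $m\ge d/(400r)$.
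\end{proof}

\section{Upper Bound for Agnostic MDL}\label{app:agnostic}

\begin{thm}\label{thm:agnostic}
Algorithm~\ref{alg:agnostic}, stopped with an arbitrary output if $\sum_in_i$ is about to exceed $N\coloneqq8kn_0$, is $(\eps,\delta)$-PAC, uses at most $\lceil2\sqrt k\rceil$ rounds, and has sample complexity
\[
O\left(\frac{\log^2k}{\eps^2}\Big((d+k)\log\frac{d+k}\eps+k\log^2k+k\log\frac1\delta\Big)\right).
\]
\end{thm}

We analyze the algorithm without the stopping rule, and show that with probability at least $1-\delta$ it is accurate and never triggers the rule. We take each $S_i$ to be a prefix of a training stream, and draw the holdout sets independently of these streams. Two concentration lemmas are needed, one for the training sets and one for the holdout sets.

\begin{lem}\label{lem:training}
With probability at least $1-\delta/2$, the following holds for all $h\in\calH$ and all positive integers $n_1,\dots,n_k$ with sum at most $N$, where $S_i$ is the prefix of length $n_i$:
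\[
\sum_in_i\big(\err(h,S_i)-\err(h,D_i)\big)^2\le B.
\]
\end{lem}

\begin{proof}
We use the standard symmetrization argument. Fix $n_1,\dots,n_k$, and call the left side $\Delta(h)$. Let $S_i'$ be an independent copy of $S_i$. Let $a_{ij}(h)\in\{-1,0,1\}$ be the loss of $h$ on the $j$-th example of $S_i$ minus its loss on the $j$-th example of $S_i'$. Apply Jensen's inequality, and then swap each pair of examples according to an independent uniform sign $\sigma_{ij}$. This gives
\[
\Ex\sup_he^{\Delta(h)/4}\le\Ex\sup_h\prod_{i=1}^ke^{Y_i(h)^2/4},\qquad\text{where }Y_i(h)=\frac1{\sqrt{n_i}}\sum_{j=1}^{n_i}\sigma_{ij}a_{ij}(h).
\]
Condition on the examples. By (F2), there are at most $(2N+1)^d$ different arrays $a(h)$. For each of them, the $Y_i$ are independent and satisfy $\Ex e^{\lambda Y_i}\le e^{\lambda^2/2}$ for all real $\lambda$. So, for an independent standard Gaussian $g$,
\[
\Ex e^{Y_i^2/4}=\Ex e^{gY_i/\sqrt2}\le\Ex e^{g^2/4}=\sqrt2.
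\]
Hence $\Ex\sup_he^{\Delta(h)/4}\le(2N+1)^d2^{k/2}$. Summed over the at most $N^k$ choices of sizes, this is at most $(2N+1)^{d+k}$, which is at most $(\delta/2)e^{B/4}$ by~\eqref{eq:B}. Markov's inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:holdout}
With probability at least $1-\delta/2$, we have $|\err(h_t,V_i)-\err(h_t,D_i)|\le\gamma$ for all $i$ and $t$ such that $w_i\le2^L$ at the start of round $t$.
\end{lem}

\begin{proof}
Fix $i$, and condition on the training streams and on all holdout sets except $V_i$. The set $V_i$ affects the hypotheses only through the exponents $\lceil\log_2w_i\rceil$ in Line~\ref{line:sample}: given their values in rounds $1,\dots,t$, one can compute $h_1,\dots,h_t$ without $V_i$. As long as $w_i\le2^L$, these exponents form a nondecreasing sequence in $\{0,\dots,L\}$. Such a sequence of length $t\le T$ is determined by how often it takes each of the values $1,\dots,L$, so there are at most $(T+1)^L$ of them.

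All the hypotheses in question thus lie in a list of length at most $(T+1)^{L+1}$ that does not depend on $V_i$. By (F1) and the size of $V_i$, all of their errors are estimated to within $\gamma$, except with probability $\delta/(2k)$. Take a union bound over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Assume the conclusions of both lemmas, and write $W=\sum_iw_i$. The weights never decrease, so $w_i\ge1$ and $W\ge k$ at all times. We claim that if $W\le4k$ at the start of round $t$, then $v_t\le\OPT$ and the round multiplies $W$ by at most $1+1/T$.

In such a round, $\sum_in_i\le2n_0W\le N$ and $w_i\le2^L$, so both lemmas apply. An optimal $h^\star\in\calH$ satisfies $(\err(h^\star,S_i)-\OPT)_+\le|\err(h^\star,S_i)-\err(h^\star,D_i)|$ for every $i$. By Lemma~\ref{lem:training}, the pair $(h^\star,\OPT)$ is feasible in Line~\ref{line:fit}, and so $v_t\le\OPT$.

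Next, Lemma~\ref{lem:holdout} gives
\[
0\le x_{t,i}\le\big(\err(h_t,S_i)-v_t\big)_++\big|\err(h_t,S_i)-\err(h_t,D_i)\big|+\gamma.
\]
View the three terms as vectors indexed by $i$, and measure them in the norm $\|u\|_w=(\sum_iw_iu_i^2)^{1/2}$. Since $w_i\le n_i/n_0$, the first two have norm at most $\sqrt{B/n_0}=\gamma\sqrt k$, by Line~\ref{line:fit} and Lemma~\ref{lem:training} respectively. The third has norm $\gamma\sqrt W$. The exponents $y_i=x_{t,i}/(3\gamma T)$ of the update therefore satisfy
\begin{equation}\label{eq:key}
\|y\|_w\le\sqrt W/T.
\end{equation}
Since $w_i\ge1$, inequality~\eqref{eq:key} gives $0\le y_i\le2\sqrt k/T\le1$, and so $2^{y_i}\le1+y_i$. By Cauchy--Schwarz and~\eqref{eq:key} again, the new total weight is
\[
\sum_iw_i2^{y_i}\le W+\sum_iw_iy_i\le W+\sqrt W\,\|y\|_w\le(1+1/T)W.
\]
This proves the claim.

By induction, $W\le(1+1/T)^Tk<4k$ throughout, and the stopping rule is never triggered. In every round, $\err(h_t,D_i)\le\err(h_t,V_i)+\gamma\le\OPT+x_{t,i}+\gamma$. In terms of the final weight $w_i\le2^L$, the error of the output on $D_i$ is thus
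\[
\frac1T\sum_{t=1}^T\err(h_t,D_i)\le\OPT+\gamma+\frac1T\sum_{t=1}^Tx_{t,i}=\OPT+\gamma+3\gamma\log_2w_i\le\OPT+\eps.
\]

The algorithm reads at most $N=O(\gamma^{-2}((d+k)\log\frac{d+k}\gamma+\log\frac1\delta))$ training examples, by~\eqref{eq:B}. It reads $O(k\gamma^{-2}(\log^2k+\log\frac1\delta))$ holdout examples. Substituting $\gamma=\Theta(\eps/\log k)$ gives the stated bound.
\end{proof}

\begin{rem}
The condition $T\ge2\sqrt k$ was used only to ensure $y_i\le1$. The proof shows that the total weight stays below $4k$ for any number of rounds with this property.
\end{rem}

\end{document}
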